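# How Far Wide Random Networks Can Be Skimmed: Optimal Norm-Bounded Approximation with Fewer Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Representation shrinkage suggests that much of a deep random network can be replaced by linear maps. We determine how much. Take a layer-normalized fully-connected network with Gaussian weights, Lipschitz activations, and a Gaussian input whose dimension equals the width $n$. We compute the limit, as $n\to\infty$, of the least mean-squared error with which $\kappa n$ neurons can reproduce its last layer. The approximating network may have any weights, activations and skip connections, provided that its depth, spectral norms and Lipschitz constants stay below a large constant independent of $n$. The optimum is attained by keeping some of the original neurons, with smoothed activations, and linearizing the rest. We then let the depth $L$ grow, fixing the error relative to the variance of the output. A critical ReLU network needs $(4\sqrt\pi+o(1))\,n(\log L)^{3/2}$ neurons, whereas a critical tanh or erf network needs an explicit positive fraction of its $nL$ neurons.

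## 1 Introduction

A deep network is expensive because it evaluates many nonlinear units. Linear units are cheap in comparison, since consecutive linear maps can be merged in advance. It is therefore natural to ask how many nonlinear units the function computed by a network really requires.

The paper *Gradient Explosion and Representation Shrinkage in Infinite Networks*, cited below as [GE], gives a reason to expect a small answer at initialization. It proves that a wide, deep and sufficiently nonlinear network can avoid exploding gradients only by squeezing all inputs into a narrow cone at some layer. Its authors argue that layers fed from such a cone are nearly linear, so that their cost is wasted. In their section 4.2 they test this hypothesis by "skimming" a critical network from 82 layers to 67.

We find the limit of this idea, and of any other norm-bounded way of saving neurons. The answer depends on more than the amount of shrinkage. With ReLU, the nonlinear work of a layer is done by the few neurons whose mean preactivation is near the kink, and almost all the others can be linearized. With a smooth activation the work is spread over the layer. Each neuron is nearly linear, yet no rearrangement of the computation can dispense with all but a vanishing fraction of them.

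### 1.1 Related work

**Signal propagation:** Correlation maps and their three phases come from Poole et al. (2016), Daniely et al. (2016) and Schoenholz et al. (2017). The critical rates of shrinkage are in Hayou et al. (2019). Splitting a random layer into a linear part and nearly orthogonal remainders is standard in the theory of random features (Schröder et al., 2023), and accounts for the case $\kappa=0$ of our formula.

**Compression:** Serra et al. (2020) remove ReLUs that never change sign. Cho et al. (2022) and Ali Mehmeti-Göpel & Disselhoff (2023) linearize selected neurons empirically. Wang et al. (2026) obtain compressed widths that are polylogarithmic in the accuracy, with exponent equal to the input dimension. Daniely et al. (2023) approximate random networks by low-degree polynomials. These works give constructions, and our main concern is a matching lower bound.

**Lower bounds:** Depth hierarchies, such as that of Safran (2026), constrain networks shallower than the target. Ours may be deeper. Without restricting depth or norms, Vardi et al. (2021) prove an $\Omega(d/\log d)$ size bound for an explicit function in dimension $d$, and identify a circuit-complexity barrier slightly above linear size. Our target is random and our norms are bounded.

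**Gaussian approximation:** We use the second-order Poincaré method of Chatterjee (2009) and Nourdin et al. (2009). Our normal form for networks is similar in spirit to the decomposition of Gaussian polynomials by De & Servedio (2014).

### 1.2 Contribution

We give the exact limiting trade-off between neuron count and approximation error for wide Gaussian networks on Gaussian inputs, against all norm-bounded networks of bounded depth. We know of no earlier result of this kind. An argument based on the rank of the output stops at $n$ neurons, whereas our bound is sharp all the way to $nL$.

We also find the large-depth behaviour of this trade-off in the ordered, critical and chaotic phases, for leaky ReLU and for smooth activations.

## 2 Set-up

### 2.1 Notation

We write $\|\cdot\|$ for Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_4$ for the entrywise $\ell^4$ norm. For a matrix $A$ and a random vector $f$, put
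$$|A|_n^2=\tfrac1n\|A\|_F^2,\qquad |f|_n^2=\tfrac1n\mathbb E\|f\|^2 .$$
Unless stated otherwise, expectations are taken with the network parameters fixed. The letter $G$ denotes a standard normal variable. As in [GE], $\mathfrak C[\phi|\rho]=\mathbb E\,\phi(G)\phi(G')$ for standard normals of correlation $\rho$, and $\|\phi\|_{\mathcal N}^2=\mathfrak C[\phi|1]$.

### 2.2 Set-up

The *teacher* is the network of [GE] with all widths equal to $n$:
$$z_0=x\sim\mathcal N(0,I_n),\qquad y_l=W_l\phi_l(z_{l-1})+b_l,\qquad z_l=\sqrt n\,y_l/\|y_l\|,\qquad 1\le l\le L. \tag{2.1}$$
If $y_l=0$, let $z_l$ be a fixed vector of norm $\sqrt n$. The entries of $W_l$ and $b_l$ are independent centred Gaussians of variances $1/n$ and $\sigma_l^2$. Each $\phi_l$ is Lipschitz and non-constant. Normalization removes the overall scale, so we absorb the weight variance into $\phi_l$ and assume $\sigma_l^2+\|\phi_l\|_{\mathcal N}^2=1$.

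A *student* is a network with arbitrary skip connections,
$$h^0=x,\qquad h^t=\varphi^t\big(A^t(h^0,\dots,h^{t-1})+c^t\big),\qquad s=A^{T+1}(h^0,\dots,h^T)+c^{T+1}\in\mathbb R^n,$$
in which every neuron may have its own activation. It belongs to $\mathcal S(\kappa,K)$ if $h^1,\dots,h^T$ contain at most $\kappa n$ neurons in total, $T\le K$, all $\|A^t\|\le K$, and all activations are $K$-Lipschitz. It may depend on the teacher's parameters in any way.

The correlation maps of the teacher are $P_l(\rho)=\sigma_l^2+\mathfrak C[\phi_l|\rho]$. Set
$$\tilde\rho_0=0,\qquad \tilde\rho_l=P_l(\tilde\rho_{l-1}),\qquad v_l=1-\tilde\rho_l>0,\qquad \lambda_l=P_l'(\tilde\rho_{l-1}).$$
In the wide limit, the coordinates of $z_l$ have variance $v_l$ over inputs, and their means are distributed as $\mathcal N(0,\tilde\rho_l)$. Shrinkage means that $v_l$ is small.

Let $X,X'$ be centred jointly normal variables with variances $v_{l-1}$ and covariance $\alpha\in[0,v_{l-1}]$. Define
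$$Q_l(\mu,\alpha)=\operatorname{Cov}\big(\phi_l(\mu+X),\phi_l(\mu+X')\big)-\alpha\,\big(\mathbb E\phi_l'(\mu+X)\big)^2. \tag{2.2}$$
Suppose a neuron has mean preactivation $\mu$, and we know a Gaussian component of its preactivation of variance $\alpha$. Then $Q_l$ is the gain of the best prediction of its output over the best affine prediction. In averages belonging to layer $l$ we take $\mu\sim\mathcal N(0,\tilde\rho_{l-1})$.

**Observation 1.** *The function $Q_l$ is bounded and continuous. By Hermite expansion, it is a power series in $\alpha$ with non-negative coefficients and no terms of degree below two. It is positive for $\alpha>0$ unless $\phi_l$ is affine. Since $P_l'=\mathfrak C[\phi_l'|\cdot]$,*
$$\lambda_l\alpha+\mathbb E\,Q_l(\mu,\alpha)=P_l(\tilde\rho_{l-1}+\alpha)-\tilde\rho_l. \tag{2.3}$$

A *profile* is a list $p$ of measurable functions $p_l:\mathbb R\to[0,1]$. We think of $p_l(\mu)$ as the probability of keeping a neuron with mean $\mu$. The *cost* of $p$ is $\sum_l\mathbb E\,p_l(\mu)$, and its *captured variances* are
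$$\alpha_0=1,\qquad \alpha_l=\lambda_l\alpha_{l-1}+\mathbb E\big[p_l(\mu)\,Q_l(\mu,\alpha_{l-1})\big]. \tag{2.4}$$
By (2.3), $\alpha_l\le v_l$, with equality when $p\equiv1$. The right side of (2.4) is non-decreasing and $P_l'(1)$-Lipschitz in $\alpha_{l-1}$, and weak-* continuous in $p_l$. In particular, the following maximum is attained:
$$\mathcal E(\kappa)=v_L-\max\{\alpha_L(p):\operatorname{cost}(p)\le\kappa\}.$$

## 3 Main result

**Theorem 1.** *Fix the depth, activations and bias variances of the teacher (2.1). There is $K_0$ such that, for all fixed $K\ge K_0$ and $\kappa\ge0$,*
$$\inf_{s\in\mathcal S(\kappa,K)}\ \frac1n\,\mathbb E_x\|z_L(x)-s(x)\|^2\ \longrightarrow\ \mathcal E(\kappa)$$
*in probability as $n\to\infty$.*

The proof is in appendix A.1. The theorem has three immediate consequences.

1. The limit does not depend on $K$. Beyond $K_0$, no constant increase in depth or weight size compensates for missing neurons.
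2. Skimming individual neurons is optimal. The student attaining the limit reuses the teacher's weights and selects neurons by their layer and mean preactivation.
3. If no $\phi_l$ is affine, then $\mathcal E(\kappa)>0$ for every $\kappa<L$, by observation 1. Vanishing error thus requires $(1-o(1))nL$ neurons, although the output has only $n$ coordinates.

*Sketch of proof.* For the construction, replace each kept neuron by its best prediction from what has been computed so far, and every other neuron by its best affine prediction. This gives (2.4).

For the lower bound, split each matrix of an arbitrary student into a sparse part and a part with small entries. This rewrites each of its $N$ neurons as a function of boundedly many nearly Gaussian variables, all lying in the student's own linear span. Now project the teacher's preactivations onto that span. The residuals are uncorrelated with those Gaussian variables, hence nearly independent of them. So a teacher neuron offers the student a gain of at most $Q_l(\mu,\alpha_{l-1})$. The gains offered by different neurons lie in nearly orthogonal directions, and an $N$-dimensional space can collect at most $N$ of them, counted fractionally. These fractions form a profile. $\square$

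## 4 Applications

### 4.1 Dependence on depth

Under shrinkage, a constant function already has the small error $v_L$. We therefore measure error relative to $v_L$, and define
$$\kappa_\varepsilon(L)=\inf\{\kappa:\mathcal E(\kappa)\le\varepsilon v_L\},\qquad 0<\varepsilon<1 .$$
Call $\phi$ *curved* if it is $C^2$ and non-affine, with $\phi'$ and $\phi''$ bounded. Both tanh and erf are curved.

**Theorem 2.** *Let all layers share one activation $\phi$ and one bias variance, with correlation map $P$. Suppose that $\phi$ is curved, or is a multiple of the leaky ReLU with negative slope $a\ne1$. Fix $\varepsilon\in(0,1)$ and let $L\to\infty$.*

*(a) For critical leaky ReLU, that is, with zero bias,*
$$\kappa_\varepsilon(L)\sim 4\sqrt\pi\,\frac{1+a^2}{(1-a)^2}\,(\log L)^{3/2}.$$

*(b) Let $\phi$ be curved and $P'(1)=1$. Take $U$ uniform on $(0,1)$ and independent of $G$, and define $Y$ and $\theta>0$ by*
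$$Y=\frac{\phi''(G)^2}{U^2\,\|\phi''\|_{\mathcal N}^2},\qquad \mathbb E\big[Y\mathbf 1_{Y\le\theta}\big]=\frac{\varepsilon}{1-\varepsilon}.$$
*Then $\kappa_\varepsilon(L)/L\to\mathbb P(Y>\theta)>0$.*

*(c) If $P'(1)<1$, then $\kappa_\varepsilon(L)=O(1)$. If $P'(1)>1$, then $\kappa_\varepsilon(L)\sim L$.*

The threshold $\theta$ exists because $\mathbb EY=\infty$ and $Y$ has no positive atoms. As $\varepsilon\to0$, the fraction in (b) tends to $\mathbb P(\phi''(G)\neq0)$, which equals 1 for tanh and erf.

The exponent in (a) has a simple origin. Preactivations in layer $l$ fluctuate on the scale $1/l$, and a small relative squared error made there is amplified by $(L/l)^2$. One must therefore keep the neurons within about $2\sqrt{\log(L/l)}$ standard deviations of the kink. They make up a fraction of order $\sqrt{\log(L/l)}/l$ of the layer.

### 4.2 Removing whole layers

If every $p_l$ must be identically 0 or identically 1, the least cost in both critical cases is $(1-\varepsilon+o(1))L$; see remark 1 in appendix A.2. Linearizing whole layers in our construction thus removes only a fraction $\varepsilon$ of a critical ReLU network. Choosing neurons individually reduces its cost from $L$ to order $(\log L)^{3/2}$.

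## 5 Discussion

### 5.1 Implications

The redundancy hypothesis of [GE] holds in a strong form in the ordered phase, and for individual ReLU neurons at criticality. At small relative error it fails for critical tanh and erf networks, even though their representations shrink to a point. The nonlinear part of each layer is small, but so is the surviving signal, and the contributions of different layers accumulate.

For ReLU the construction also saves parameters. Even with all its skip connections it has $O(n^2\log^3L)$ weights, compared with the teacher's $n^2L$.

### 5.2 Limitations

The width tends to infinity before the depth, and $K_0$ may depend on $L$. The proof gives no rate in $n$ and does not cover students whose depth or norms grow with $n$. It concerns the whole last layer of an untrained network on Gaussian inputs. A scalar output or low-dimensional data may permit more compression.

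## References

- [GE] *Gradient Explosion and Representation Shrinkage in Infinite Networks.*
- C. Ali Mehmeti-Göpel, J. Disselhoff. Nonlinear advantage: trained networks might not be as complex as you think. ICML, 2023.
- S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields*, 2009.
- M. Cho et al. Selective network linearization for efficient private inference. ICML, 2022.
- A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks. NeurIPS, 2016.
- A. Daniely, N. Srebro, G. Vardi. Most neural networks are almost learnable. arXiv:2305.16508, 2023.
- A. De, R. Servedio. Efficient deterministic approximate counting for low-degree polynomial threshold functions. STOC, 2014.
- S. Hayou, A. Doucet, J. Rousseau. On the impact of the activation function on deep neural networks training. ICML, 2019.
- I. Nourdin, G. Peccati, G. Reinert. Second order Poincaré inequalities and CLTs on Wiener space. *J. Funct. Anal.*, 2009.
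- B. Poole et al. Exponential expressivity in deep neural networks through transient chaos. NeurIPS, 2016.
- I. Safran. Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.
- S. Schoenholz et al. Deep information propagation. ICLR, 2017.
- D. Schröder, H. Cui, D. Dmitriev, B. Loureiro. Deterministic equivalent and error universality of deep random features learning. ICML, 2023.
- T. Serra, A. Kumar, S. Ramalingam. Lossless compression of deep neural networks. CPAIOR, 2020.
- G. Vardi, D. Reichman, T. Pitassi, O. Shamir. Size and depth separation in approximating benign functions with neural networks. arXiv:2102.00314, 2021.
- H.-Y. Wang, M. Wang, L. Ziyin. Width-independent compressibility of deep neural networks. arXiv:2608.21752, 2026.

## A Proof details

We use the Gaussian Poincaré and concentration inequalities, and the fact that $\|W_l\|\le3$ with probability $1-e^{-\Omega(n)}$. Constants $c,C$ never depend on $n$.

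### A.1 Proof of theorem 1

#### A.1.1 The construction

First omit the normalization, so that $z_l=y_l$. We restore it in A.1.2. Take a continuous profile $p$ of cost below $\kappa$, or $p\equiv0$ if $\kappa=0$. By approximation in $L^1$, such profiles come arbitrarily close to the maximum defining $\mathcal E(\kappa)$. With $v=v_{l-1}$ and $\alpha=\alpha_{l-1}(p)$, put
$$f_l(m)=\mathbb E\phi_l(m+\sqrt vG),\qquad \chi_l(m,u)=\mathbb E\phi_l(m+u+\sqrt{v-\alpha}\,G)-f_l(m)-f_l'(m)u .$$
Starting from $m_0=0$ and $u_0=x$, define
$$m_l=W_lf_l(m_{l-1})+b_l,\qquad u_l=W_lV_l,\qquad V_l=f_l'(m_{l-1})\odot u_{l-1}+I_l\odot\chi_l(m_{l-1},u_{l-1}).$$
Here $\odot$ is the entrywise product, and the $I_{l,j}$ are Bernoulli variables of means $p_l(m_{l-1,j})$, drawn independently. Neither $m_l$ nor $I_l$ depends on $x$.

We claim that the empirical law of the coordinates of $(m_l,\,u_l,\,z_l-m_l-u_l)$ converges, with its moments, to that of independent centred Gaussians of variances $\tilde\rho_l,\ \alpha_l,\ v_l-\alpha_l$. The convergence is in probability over the input, parameters and selections.

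This is clear for $l=0$. Given $x$, $I_l$ and the earlier layers, the coordinates at layer $l$ are i.i.d. Gaussian triples. Their covariance is the empirical Gram matrix of
$$f_l(m_{l-1}),\qquad V_l,\qquad \phi_l(z_{l-1})-f_l(m_{l-1})-V_l,$$
with $\sigma_l^2$ added to the first diagonal entry. Under the limiting law at layer $l-1$, condition on $(m,I)$. The first variable is then the mean of $\phi_l(z)$. The second is the orthogonal projection of $\phi_l(z)-f_l(m)$ onto the linear functions of $u$ if $I=0$, and onto all functions of $u$ if $I=1$. The three variables are therefore orthogonal, and the second has mean square $\lambda_l\alpha+\mathbb E[p_lQ_l]=\alpha_l$. The law of large numbers proves the claim. All moments stay bounded, since the functions involved grow at most linearly.

Hence $s=m_L+u_L$ satisfies $|z_L-s|_n^2\to v_L-\alpha_L$ in probability. Its neurons are the terms $\chi_l(m_{l-1,j},u_{l-1,j})$ with $I_{l,j}=1$, and with high probability there are at most $\kappa n$ of them. Each $u_l$ is linear in $x$ and the earlier neurons, with coefficients that are products of the $W_k$ and bounded diagonal matrices. So $s\in\mathcal S(\kappa,K_0)$ with high probability, where $K_0$ depends only on $L$ and the Lipschitz constants.

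#### A.1.2 Normalization and smoothing

For small $\delta\ge0$, convolve $\phi_l$ with $\mathcal N(0,\delta^2)$ and rescale it to preserve its Gaussian norm. This changes $\phi_l(t)$ by at most $C\delta(1+|t|)$. Let $\hat z_l$ be the unnormalized network with these activations. By A.1.1, $\|\hat z_l\|/\sqrt n\to1$ in mean square. Moreover,
$$\|z_l-\hat z_l\|\le2\|y_l-\hat z_l\|+\big|\sqrt n-\|\hat z_l\|\big| .$$
Induction gives $|z_L-\hat z_L|_n\le C\delta+o(1)$ in probability, with $C$ independent of $\delta$. Taking $\delta=0$ completes the upper bound.

The value $\mathcal E(\kappa)$ is continuous at $\delta=0$. Indeed, write $\mu=\sqrt{\tilde\rho_{l-1}}\,G$ and let $p_l$ be a function of $G$, which leaves the maximum unchanged. By dominated convergence, the maps $\alpha_{l-1}/v_{l-1}\mapsto\alpha_l/v_l$ converge as $\delta\to0$, uniformly in their argument and in the profile.

It therefore suffices to prove the lower bound without normalization, for activations whose derivatives of every positive order are bounded. We assume this in A.1.3 and A.3.

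#### A.1.3 The lower bound

All objects now form sequences in $n$, with dimensions $O(n)$. We pass to subsequences freely. We write $a_j\approx b_j$ if $\frac1n\sum_j|a_j-b_j|\to0$.

A matrix is *bounded* if $\|A\|=O(1)$, and *null* if $|A|_n\to0$. A bounded matrix is

- *sparse* if every row and column has $O(1)$ non-zero entries;
- *nearly sparse* if for every $\delta>0$ there is a sparse $S$ with $\limsup|A-S|_n\le\delta$;
- *diffuse* if $\|A\|_4^4=o(n)$.

A family of functions is *smooth* if its derivatives of each positive order are uniformly bounded. Let $\xi$ be a standard Gaussian vector containing $x$. Given a fixed number of random vectors $\psi^1,\dots,\psi^T$, a *readout* is
$$g=A^0\xi+\sum_{t\ge1}A^t\psi^t$$
with bounded matrices. It is *flat* if $A^t$ is diffuse for every $t\ge1$. The list is a *circuit*, and its members are *gates*, if
$$\psi^t_k=F^t_k(g^{t,1}_k,\dots,g^{t,m}_k),\qquad \mathbb E\psi_k^t=0,\qquad \mathbb E\,\partial_aF_k^t(g^{t,1}_k,\dots,g^{t,m}_k)=0\ \text{ for all }a. \tag{A.1}$$
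Here $m$ is fixed, the $F_k^t$ form a smooth family, and the $g^{t,a}$ are flat readouts of earlier gates. Gates and readouts are centred and $O(1)$-Lipschitz in $\xi$. They therefore have bounded covariance matrices and bounded coordinate moments.

We use properties 1–6, proved in A.3. Define
$$\mu_l=\mathbb Ez_l,\qquad D_l=\operatorname{diag}\mathbb E\phi_l'(z_{l-1}),\qquad \psi_l=\phi_l(z_{l-1})-\mathbb E\phi_l(z_{l-1})-D_l(z_{l-1}-\mu_{l-1}).$$
Let $\Psi=(\psi_1,\dots,\psi_L)$, and let $E_0,\dots,E_L$ select the blocks of $(x,\Psi)$. Then
$$z_l-\mu_l=M_l(x,\Psi),\qquad M_0=E_0,\qquad M_l=W_lB_l,\qquad B_l=D_lM_{l-1}+E_l. \tag{A.2}$$

By the subsequence criterion for convergence in probability, we may fix teachers satisfying property 6. In particular, the $\psi_l$ form a circuit. By property 5, any sequence of students can be replaced, with arbitrarily small error, by $s=c+g$. Here $c$ is deterministic and $g$ is a readout of a second circuit. The stacked gates $\eta$ of this circuit have length $N\le\kappa n$ and covariance $\Sigma$ bounded away from zero. The two circuits together form a circuit. We must show that $\liminf|z_L-s|_n^2\ge\mathcal E(\kappa)$.

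**Projecting the teacher.** Let $\Pi$ be the orthogonal projection in $L^2(\xi)$ onto the span of the $N$ coordinates of $\eta$. Then
$$\hat\Psi:=\Pi\Psi=J\eta,\qquad J=\mathbb E[\Psi\eta^\top]\,\Sigma^{-1}.$$
By properties 1 and 4, $J$ and $\operatorname{Cov}\hat\Psi$ are nearly sparse. Split $z_l-\mu_l=u_l+q_l$, where now
$$u_l=M_l(x,\hat\Psi),\qquad q_l=M_l(0,\Psi-\hat\Psi).$$
Both are flat, and $u_l$ is a readout of the student circuit alone. The vector $q_l$ is uncorrelated with $\eta$, and $\mathbb E q_l\xi^\top$ is null by property 4. Hence
$$\mathbb E\,q_l\,g'^\top\ \text{ is null for every readout } g' \text{ of the student circuit.} \tag{A.3}$$

Put $w_{l,j}=\mathbb E\hat\psi_{l,j}^2$. The covariance of $(x,\hat\Psi)$ differs from $I\oplus\operatorname{Cov}\hat\Psi$ by a null matrix. Property 6(ii) therefore gives
$$\mathbb E\,u_lu_k^\top-\delta_{lk}\,a_lI\ \text{ is diffuse},\qquad a_0=1,\qquad a_l=\lambda_la_{l-1}+\lim\tfrac1n\textstyle\sum_jw_{l,j}. \tag{A.4}$$
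Thus $\operatorname{Var}u_{l,j}\approx a_l$. By (A.3) and property 6(iii), $\operatorname{Var}q_{l,j}\approx v_l-a_l$, so $0\le a_l\le v_l$. Since $z_L-s=q_L+(u_L-g)+(\mu_L-c)$, (A.3) also gives
$$\liminf|z_L-s|_n^2\ge v_L-a_L. \tag{A.5}$$

**The gain from one neuron.** For an index $i=(l,j)$, abbreviate $u=u_{l-1,j}$ and $q=q_{l-1,j}$. Set
$$f_i(y)=\mathbb E_G\,\phi_l\big(\mu_{l-1,j}+y+\sqrt{v_{l-1}-a_{l-1}}\,G\big),\qquad \bar\psi_i=f_i(u)-\mathbb Ef_i(u)-u\,\mathbb Ef_i'(u).$$
The vector $\bar\Psi=(\bar\psi_i)$ satisfies (A.1), so we may add it to the circuit. By property 3,
$$\mathbb E\bar\psi_i^2\approx Q_l(\mu_{l-1,j},a_{l-1}). \tag{A.6}$$
We claim that
$$w_i=\mathbb E\,\psi_i\hat\psi_i\approx\mathbb E\,\bar\psi_i\hat\psi_i. \tag{A.7}$$

Replacing $J$ by a sparse $J'$ changes both expectations by $O(|J-J'|_n)$ on average, which can be made arbitrarily small. After this replacement, $\hat\psi_i$ is a smooth function of the $i$-th coordinates of boundedly many flat student readouts, by observation 2 in A.3. By property 3, we may replace those coordinates, together with $u$ and $q$, by jointly Gaussian variables. By (A.3), we may then take $q$ independent of the others, with variance $v_{l-1}-a_{l-1}$. Integrating out $q$ turns $\psi_i$ into $\bar\psi_i$ plus an affine function of $u$. The coefficients of that function are $\approx0$, again by property 3. This proves (A.7).

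Since $\mathbb E\bar\psi_i\hat\psi_i=\mathbb E(\Pi\bar\psi_i)\hat\psi_i\le\frac12\mathbb E(\Pi\bar\psi_i)^2+\frac12w_i$, we obtain
$$w_i\le\mathbb E(\Pi\bar\psi_i)^2+r_i,\qquad r_i\approx0. \tag{A.8}$$

**Counting the gains.** Let $O$ be the off-diagonal part of $\operatorname{Cov}\bar\Psi$. It is nearly sparse by property 4. Consider any sparse pattern of off-diagonal pairs $(i,i')$, and split it into patterns with at most one pair per row. By (A.4), the covariance between the arguments of $\bar\psi_i$ and $\bar\psi_{i'}$ is $\approx0$ along each pattern. Property 3 and the centring of the gates give $O_{ii'}\approx0$ there. Thus $\langle O,S\rangle=o(n)$ for every sparse $S$. Being nearly sparse itself, $O$ is null.

Choose positive $\delta_n\to0$ with $|O|_n/\delta_n\to0$. The Gram matrix of the functions $e_i=\bar\psi_i/(\mathbb E\bar\psi_i^2+\delta_n)^{1/2}$ has diagonal entries at most 1, and its off-diagonal part has Frobenius norm $o(\sqrt n)$. Put $p_i=\mathbb E(\Pi e_i)^2\in[0,1]$. Since $\Pi$ has rank $N$, the sum of the $p_i$ is at most the sum of the $N$ largest eigenvalues of this Gram matrix. Therefore
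$$\sum_ip_i\le N+\sqrt N\,o(\sqrt n)\le\kappa n+o(n). \tag{A.9}$$

Take a limit of the empirical law of $(\mu_{l-1,j},p_{l,j})$, and let $p_l(\mu)$ be the conditional mean of its second coordinate. By (A.9), this profile costs at most $\kappa$. Equations (A.4), (A.6) and (A.8) give
$$a_l\le\lambda_la_{l-1}+\mathbb E\big[p_l(\mu)Q_l(\mu,a_{l-1})\big].$$
By monotonicity of (2.4), $a_L\le\alpha_L(p)$. Now (A.5) proves the theorem. $\square$

### A.2 Proof of theorem 2

We use the cropped maps of [GE],
$$\tilde P_l(t)=\big(P(\tilde\rho_{l-1}+v_{l-1}t)-\tilde\rho_l\big)/v_l .$$
They have non-negative coefficients and fix 0 and 1. With $t_l=\alpha_l/v_l$ and $e_l=1-t_l$, recursion (2.4) becomes
$$t_l=\tilde P_l(t_{l-1})-d_l,\qquad d_l=v_l^{-1}\,\mathbb E\big[(1-p_l(\mu))\,Q_l(\mu,v_{l-1}t_{l-1})\big].$$
Convexity gives
$$e_{l-1}+d_l\ \le\ e_l\ \le\ P'(1)\frac{v_{l-1}}{v_l}\,e_{l-1}+d_l. \tag{A.10}$$
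Call a profile *feasible* if $e_L\le\varepsilon$. It then has $t_l\ge1-\varepsilon$ at every layer. All error terms below are uniform in the profile.

**Part (a).** Put $b=(1-a)^2/(1+a^2)$. Then $P'(\rho)=1-\frac b\pi\arccos\rho$, so
$$1-P(1-v)=v-(\beta+o(1))v^{3/2},\qquad \beta=\tfrac{2\sqrt2\,b}{3\pi}.$$
The increments of $v_l^{-1/2}$ tend to $\beta/2$, so $\sqrt{v_l}\sim2/(\beta l)$. Consequently, as $l\to\infty$,
$$1-\tilde P_l(1-e)=e\Big(1+\frac{2(1-\sqrt e)+o(1)}l\Big),\qquad \mathbb P\big(|\mu|\le T\sqrt{v_{l-1}}\big)\sim\frac{3\sqrt\pi\,T}{b\,l}. \tag{A.11}$$
The first relation is uniform in $e\in[0,1]$, and the second holds uniformly as $T/l\to0$.

By homogeneity, $Q_l(\mu,v_{l-1}t)=2b\,v_{l-1}\,\zeta(|\mu|/\sqrt{v_{l-1}},\,t)$, where, for $G,G'$ of correlation $t$,
$$\zeta(\tau,t)=\mathbb E(G-\tau)_+(G'-\tau)_+-\big(\mathbb E(G-\tau)_+\big)^2-t\,\mathbb P(G>\tau)^2 .$$
Fix $\delta\in(0,\frac12)$. For all $\tau\ge0$,
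$$\zeta(\tau,t)\le e^{-\tau^2/2},\qquad\text{and}\qquad \zeta(\tau,t)\ge c_\delta\,e^{-\tau^2/(2-2\delta)}\ \text{ if } t\ge1-\delta. \tag{A.12}$$
The upper bound follows from $\zeta\le\mathbb E(G-\tau)_+^2$. For the lower bound, monotonicity lets us take $t=1-\delta$. The event $G,G'\in[\tau+1,\tau+2]$ contributes at least $c\,e^{-\tau^2/(2-\delta)-C\tau}$ to the first term, while the other two terms total at most $e^{-\tau^2}$. This handles large $\tau$. Positivity and continuity handle the rest.

*Upper bound.* Keep every neuron in layers $l\le\log L$. In later layers, keep those with $|\mu|\le T_l\sqrt{v_{l-1}}$, where $T_l^2=(4+2\delta)\log(L/l)+2\log B$. The density of $\mu$ is bounded in these layers, so (A.12) gives $d_l\le Ce^{-T_l^2/2}/l$. By (A.10),
$$e_L\le\sum_l\frac{v_l}{v_L}\,d_l\le\frac CB\sum_{l\le L}\frac1l\Big(\frac lL\Big)^{\delta}\le\varepsilon$$
for a large constant $B$. We have $\sum_{l\le L}l^{-1}\sqrt{\log(L/l)}\sim\frac23(\log L)^{3/2}$. By (A.11), the cost is therefore at most $\big(\frac{4\sqrt\pi}b\sqrt{1+\delta/2}+o(1)\big)(\log L)^{3/2}$.

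*Lower bound.* Take a feasible profile and a large $L$. Using $e_l\le\varepsilon$ in (A.11) gives $e_l\le C(l/L)^{1-\sqrt\varepsilon}$ for $l\ge\log L$. Hence $\sum_{l\ge\log L}\sqrt{e_l}/l=O(1)$. A second use of (A.11), together with (A.10), now gives
$$\sum_{k\le l}d_k\le e_l\le C(l/L)^{2-\delta}\qquad(\log L\le l\le L). \tag{A.13}$$
Restrict attention to $\log L\le l\le L/\log L$, where $t_{l-1}\ge1-\delta$. Consider the window
$$|\mu|\le2(1-\delta)\sqrt{v_{l-1}\log(L/l)} .$$
By (A.12), the mass of discarded neurons in this window is at most $Cd_l(L/l)^{2-2\delta}$. Summing over dyadic ranges of $l$ and using (A.13), these masses total $O(1)$. By (A.11), the windows themselves have total mass $\big(\frac{4\sqrt\pi}b(1-\delta)+o(1)\big)(\log L)^{3/2}$. Letting $\delta\to0$ in both bounds proves (a).

**Part (b).** Put $\beta=\frac12\|\phi''\|_{\mathcal N}^2=\frac12P''(1)$. Taylor expansion at 1 gives $\beta v_l\sim1/l$ and $\lambda_l=1-(2+o(1))/l$. Differentiating (2.2) twice gives
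$$\partial_\alpha^2Q_l=\mathbb E\,\phi''(\mu+X)\phi''(\mu+X').$$
Write $\mu=\sqrt{\tilde\rho_{l-1}}\,G$. Since $\phi''$ is bounded and continuous, $Q_l/\alpha^2\to\frac12\phi''(G)^2$ in $L^1$, uniformly in $0<\alpha\le v_{l-1}$. With $\gamma_l=\mathbb E[(1-p_l)\phi''(G)^2]/\|\phi''\|_{\mathcal N}^2$, we obtain
$$t_l=t_{l-1}\Big(1+\frac{-1+t_{l-1}(1-\gamma_l)+o(1)}l\Big). \tag{A.14}$$
As long as $t_l$ stays bounded away from zero, the odds $r_l=e_l/t_l$ therefore satisfy
$$\frac{r_l}{l+1}=\frac{r_{l-1}}l+\frac{\gamma_l+o(1)}{l(l+1)} .$$

Fix $\delta\in(0,1)$ and put $k=\lfloor\delta L\rfloor$. For $l=\lceil UL\rceil$, let $\omega=1-p_l(\sqrt{\tilde\rho_{l-1}}\,G)$ if $l>k$, and $\omega=0$ otherwise. Summation gives
$$r_L=\frac{L+1}{k+1}\,r_k+\mathbb E[\omega Y]+o(1). \tag{A.15}$$
A feasible profile thus has $\mathbb E[\omega Y]\le\frac\varepsilon{1-\varepsilon}+o(1)$. Taking expectations in $(\omega-\mathbf 1_{Y\le\theta})(\theta-Y)\le0$ gives $\mathbb E\omega\le\mathbb P(Y\le\theta)+o(1)$. Its cost is therefore at least $(\mathbb P(Y>\theta)-\delta-o(1))L$.

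Conversely, let $\theta'$ be a threshold for some $\varepsilon'<\varepsilon$. Discard exactly the neurons with $l>k$ and $\phi''(G)^2(L/l)^2\le\theta'\|\phi''\|_{\mathcal N}^2$. Then $r_k=0$, and (A.14) keeps $t_l$ bounded away from zero. By (A.15) and dominated convergence, this profile is feasible for large $L$. It costs at most $(\mathbb P(Y>\theta')+\delta+o(1))L$. Let $\delta\to0$ and $\varepsilon'\to\varepsilon$.

**Part (c).** Suppose $P'(1)<1$, so that $v_l\le P'(1)^l$. Keep the first $k$ layers and linearize the others. Then
$$t_L=\prod_{l>k}\tilde P_l'(0)\ge\prod_{l>k}\frac{P'(1-v_{l-1})}{P'(1)} .$$
For both kinds of activation, $P'(1)-P'(1-v)=O(\sqrt v)$. The product therefore tends to 1 as $k\to\infty$, uniformly in $L$.

Suppose $P'(1)>1$. Then $\inf_l v_l>0$, and strict convexity gives $\sup_l\tilde P_l'(0)<1$. From $\tilde P_l(t)\le\tilde P_l'(0)t+(1-\tilde P_l'(0))t^2$, a feasible profile satisfies $e_l\ge(1+c)e_{l-1}+d_l$ for some $c>0$. Hence $d_l\le(1+c)^{-(L-l)}$. On compact sets of $\mu$, the function $Q_l(\mu,(1-\varepsilon)v_{l-1})$ is bounded away from zero uniformly in $l$. So $\mathbb E(1-p_l)\to0$ uniformly as $L-l\to\infty$, and the cost is $L-o(L)$. $\square$

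**Remark 1.** In both critical cases, $\tilde P_l'(0)=\lambda_lv_{l-1}/v_l=1-(1+o(1))/l$. Linearizing a set $I$ of whole layers gives $t_L\le\prod_{l\in I}\tilde P_l'(0)$, with equality if $I$ consists of the last layers. Feasibility thus requires $\sum_{l\in I,\,l>\sqrt L}1/l\le-\log(1-\varepsilon)+o(1)$. The largest feasible set has size $(\varepsilon+o(1))L$, as claimed in section 4.2.

### A.3 Sparse matrices and circuits

**Property 1** (Algebra). *A bounded $R$ is diffuse if and only if $\max_j|R_{ij}|\approx0$. If $R$ is diffuse and $S$ is nearly sparse, then $\sum_{ij}|R_{ij}S_{ij}|=o(n)$, and $RS$ and $SR$ are diffuse, whenever the dimensions match. Nearly sparse matrices are closed under sums, products and transposes, and under inversion of matrices $\Sigma\succeq cI$.*

*Proof.* The first claim follows from $\max_j R_{ij}^4\le\sum_jR_{ij}^4\le C\max_j|R_{ij}|$. For sparse $S$, the bound on the sum follows from Hölder's inequality. The claim about $RS$ follows from the row criterion, and the claim about $SR$ by transposition. Sparse matrices are closed under sums, products and transposes. All these statements pass to nearly sparse matrices by approximating one factor at a time, using $|AB|_n\le\|A\|\,|B|_n$. For inverses, approximate $1/y$ uniformly by polynomials on an interval containing the spectrum. $\square$

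**Property 2** (Splitting). *Along a subsequence, every bounded $A$ is the sum of a nearly sparse matrix and a diffuse matrix.*

The point is that both parts are bounded. The clipping argument below is borrowed from Kaplansky's density theorem.

*Proof.* Let $A^{>\tau}$ retain the entries of modulus above $\tau$. For fixed $\tau$ it is sparse. Pass to a subsequence on which $|A^{>1/k}|_n$ converges for every $k$, and let $m$ be the supremum of these limits. Choose $\tau_n\to0$ so slowly that $B=A^{>\tau_n}$ has $|B|_n\to m$. Then $\lim_n|B-A^{>1/k}|_n\to0$ as $k\to\infty$.

Let $\operatorname{clip}$ be the Frobenius projection onto the convex set $\{\|X\|\le C\}$, where $C\ge\sup_n\|A\|$ is positive. It is a contraction. Also $\operatorname{clip}X=Xf(X^\top X)$ with $f(y)=\min(1,C/\sqrt y)$, so by polynomial approximation it maps sparse matrices to nearly sparse ones. Hence $S=\operatorname{clip}B$ is nearly sparse.

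The entries of $A-B$ are at most $\tau_n$ in modulus. So $A-B$ is asymptotically orthogonal to sparse matrices, and therefore to $B-S$. Since $\operatorname{clip}A=A$,
$$|A-B|_n^2\ge|A-S|_n^2=|A-B|_n^2+|B-S|_n^2+o(1).$$
Thus $B-S$ is null, and $A-S$ is diffuse by the row criterion. $\square$

**Observation 2.** *A sparse matrix is a sum of boundedly many sparse matrices with at most one non-zero entry per row. Reindexing a flat readout along such a pattern leaves it flat, by property 1. So if $S$ is sparse and $\psi$ is a stack of gates, then $(S\psi)_k$ is a smooth function of the $k$-th coordinates of boundedly many flat readouts.*

**Property 3** (Flat readouts are Gaussian). *Let $g^1,\dots,g^m$ be flat readouts of a circuit, all of the same length. Let $G_k$ be centred Gaussian with the covariance of $g_k=(g^1_k,\dots,g^m_k)$. If $\|\nabla^2f_k(y)\|\le C(1+\|y\|)$, then*
$$\mathbb Ef_k(g_k)\approx\mathbb Ef_k(G_k).$$
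*The same holds if the covariances of the $G_k$ are changed by bounded amounts that are $\approx0$.*

This covers smooth families, and products of two smooth families with bounded values at zero.

*Proof.* We use the Gaussian covariance identity
$$\operatorname{Cov}(f,h)=\mathbb E\langle\bar\nabla f,\nabla h\rangle,\qquad \bar\nabla f(\xi)=\int_0^1\mathbb E_{\xi'}(\nabla f)\big(t\xi+\sqrt{1-t^2}\,\xi'\big)\,dt, \tag{A.16}$$
where $\xi'$ is an independent copy of $\xi$.

*Small Hessians.* Add a perturbation $e^t$ to the output of gate $t$. A flat readout $g$ becomes a function of $(\xi,e)$, and we evaluate its derivatives at $e=0$. Let $Z^t=\partial g/\partial e^t$, a bounded matrix, and let $H_i$ be the Hessian of $g_i$ in $(\xi,e)$. By the chain rule,
$$H_i=\sum_{t,k}Z^t_{ik}\sum_{a,b}\partial_{ab}F^t_k\ \nabla g_k^{t,a}(\nabla g_k^{t,b})^\top,\qquad\text{so}\qquad \|H_i\|\le C\max_{t,k}|Z^t_{ik}|\le C.$$
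We show that $\mathbb E\|Z^t\|_4^4=o(n)$, which implies $\mathbb E\|H_i\|^2\approx0$. We use induction on the last gate appearing in $g$. We have
$$Z^t=A^t+\sum_{t'>t}\sum_aA^{t'}\operatorname{diag}(\partial_aF^{t'})\,\frac{\partial g^{t',a}}{\partial e^t}.$$
Put $\Theta_{ij}=(Z^t_{ij})^3$, so that $\|Z^t\|_4^4=\langle\Theta,Z^t\rangle$. The rows of $Z^t$ have bounded length, and $\|\nabla_\xi Z^t_{ij}\|\le\|H_i\|$. Hence
$$\sum_j|\Theta_{ij}|\le C,\qquad\sum_j\|\nabla_\xi\Theta_{ij}\|\le C .$$
As $A^t$ is diffuse, $\langle\Theta,A^t\rangle=o(n)$.

Every other term of $Z^t$ has the form $A\operatorname{diag}(\beta)Y$, where $A$ is diffuse, $Y=\partial g^{t',a}/\partial e^t$, and $\mathbb E\beta=0$ by (A.1). The vectors $\nu_k=\bar\nabla\beta_k$ are the rows of a bounded matrix. By (A.16),
$$\mathbb E\langle\Theta,A\operatorname{diag}(\beta)Y\rangle=\mathbb E\sum_{i,j,k}A_{ik}Y_{kj}\langle\nu_k,\nabla_\xi\Theta_{ij}\rangle+\mathbb E\sum_{k,j}(A^\top\Theta)_{kj}\langle\nu_k,\nabla_\xi Y_{kj}\rangle .$$
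By Cauchy–Schwarz in $k$, the first sum is at most $C\sum_i\max_k|A_{ik}|=o(n)$ in modulus. In the second, $\|A^\top\Theta\|_F=O(\sqrt n)$, and the vector $(\langle\nu_k,\nabla_\xi Y_{kj}\rangle)_j$ is a block of the Hessian of $g_k^{t',a}$ applied to $\nu_k$. The induction hypothesis makes this sum $o(n)$ too.

*Interpolation.* Let $\Gamma_k^{ab}=\langle\bar\nabla g_k^a,\nabla g_k^b\rangle$. Its mean is $\operatorname{Cov}(g_k^a,g_k^b)$. By the Poincaré inequality, its variance is at most $C\,\mathbb E(\|\nabla^2g_k^a\|^2+\|\nabla^2g_k^b\|^2)\approx0$. Take $G_k$ independent of $\xi$ and set $y_t=\sqrt t\,g_k+\sqrt{1-t}\,G_k$. By (A.16),
$$\frac d{dt}\mathbb Ef_k(y_t)=\frac12\sum_{a,b}\mathbb E\big[\partial_{ab}f_k(y_t)\,(\Gamma_k^{ab}-\mathbb E\Gamma_k^{ab})\big].$$
Cauchy–Schwarz and integration over $t$ give the result. For the last assertion, replace $\mathbb E\Gamma_k^{ab}$ in this formula by the changed covariance. $\square$

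**Property 4** (Covariance of gates). *For gates $\psi,\psi'$ of a circuit, $\mathbb E\psi\xi^\top$ is null. Along a subsequence, $\mathbb E\psi\psi'^\top$ is nearly sparse.*

*Proof.* Let $g$ be any flat readout of the same length as $\psi$. By property 3 and Gaussian integration by parts,
$$\mathbb E\psi_kg_k\approx\sum_a\operatorname{Cov}(g_k,g_k^a)\,\mathbb E\partial_aF_k=0,$$
where the $g^a$ are the inputs of $\psi$. Taking $g=\mathbb E[\psi\xi^\top]\xi$ and averaging over $k$ proves the first claim.

Next split $\mathbb E\psi\psi'^\top=S+R$ by property 2, with $R$ diffuse, and take $g=R\psi'$. This gives $\langle S+R,R\rangle=o(n)$. Since $\langle S,R\rangle=o(n)$, the matrix $R$ is null. $\square$

**Property 5** (Normal form). *Let $s\in\mathcal S(\kappa,K)$ and $\delta>0$. Along a subsequence, there are a circuit, a readout $g$ and a deterministic vector $c$ with $\limsup|s-c-g|_n\le\delta$. The gates have total length at most $\kappa n$, and their joint covariance is bounded away from zero.*

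*Proof.* We may assume that the depth is constant. We build one gate $\psi^t$ for each hidden layer, of the same length as $h^t$. We maintain that $h^t$ is within $C\delta$ of a constant plus a readout, in the sense of $\limsup|\cdot|_n$, with $C$ depending only on $K$. Rescaling $\delta$ at the end then proves the approximation.

Suppose the earlier gates are built, and stack them as $\psi$. The preactivation of $h^t$ is within $C\delta$ of some $c+B^0\xi+B\psi$. Split $B=S+R$ by property 2. Since $\operatorname{Cov}\psi$ is bounded, there is a sparse $S'$ with $\limsup|(S-S')\psi|_n\le\delta$. The readout $B^0\xi+R\psi$ is flat, and observation 2 applies to $S'\psi$.

Smooth the activations by Gaussian convolution, changing them by at most $\delta$. Then $h^t$ is within $C\delta$ of a vector with coordinates $\tilde F_k(g_k^1,\dots,g_k^m)$, where the $\tilde F_k$ form a smooth family and the $g^a$ are flat. Append a fresh Gaussian block $\xi^t$ to $\xi$, and set
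$$\psi^t_k=\tilde F_k-\mathbb E\tilde F_k-\sum_a\big(\mathbb E\partial_a\tilde F_k\big)g_k^a+\delta\big(\cos\xi_k^t-e^{-1/2}\big).$$
This satisfies (A.1), and $h^t$ is within $C\delta$ of a constant plus a readout.

The fresh term keeps the covariance non-degenerate. By independence, the standard deviation of $\langle a,\psi\rangle+\langle b,\psi^t\rangle$ is at least $c'\|b\|$. By induction and the triangle inequality, it is also at least $c'\|a\|-C'\|b\|$. So it is at least $c''(\|a\|+\|b\|)$. These last constants may depend on $\delta$. $\square$

**Property 6** (The teacher). *Every subsequence of widths has a further subsequence along which the following hold almost surely.*

*(i) Each $M_l$ with $l\ge1$ is diffuse. Consequently $\psi_1,\dots,\psi_L$ form a circuit, and every $z_l-\mu_l$ is flat.*

*(ii) For every symmetric nearly sparse $S$ of size $Ln$, possibly depending on the weights, the matrix $M_l(I\oplus S)M_k^\top-\delta_{lk}c_lI$ is diffuse for $0\le k,l\le L$. Here*
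$$c_0=1,\qquad c_l=\tfrac1n\operatorname{tr}(D_l^2)\,c_{l-1}+\tfrac1n\operatorname{tr}S_{ll}.$$

*(iii) The empirical law of $\mu_l$ converges to $\mathcal N(0,\tilde\rho_l)$ together with its second moment. Moreover, $\operatorname{Var}z_{l,j}\approx v_l$ and $\frac1n\operatorname{tr}D_l^2\to\lambda_l$.*

*Proof.* Condition on the layers before $l$, on the event that their weights have norm at most 3. Then $B_l$ in (A.2) is fixed and bounded.

(i) The entries of $W_lB_l$ are centred Gaussians of variance $O(1/n)$, so $\mathbb E_{W_l}\|M_l\|_4^4=O(1)$.

(ii) Fix an integer $d$. Consider matrices $X$ of size $(L+1)n$ with at most $d$ non-zero entries in each row and column, all of modulus at most $d$. For $k\le l$, put
$$f_X(W_l)=\big\|M_lXM_k^\top-\delta_{lk}\tfrac1n\operatorname{tr}(B_lXB_l^\top)\,I\big\|_4 .$$
Each entry inside the norm is a centred linear or quadratic Gaussian form with $L^4$ norm $O(n^{-1/2})$. Hence $\mathbb E_{W_l}f_X^4=O(1)$. On $\{\|W_l\|\le3\}$, the function $f_X$ is $O(1)$-Lipschitz in the Frobenius norm. Gaussian concentration, applied to a Lipschitz extension, gives
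$$\mathbb P\big(f_X>n^{1/8},\ \|W_l\|\le3\big)\le e^{-cn^{5/4}}$$
for large $n$.

The matrices $X$ have a Frobenius 1-net of size $e^{O(n\log n)}$, and moving $X$ by 1 changes $f_X$ by $O(1)$. A union bound and the Borel–Cantelli lemma give $\sup_Xf_X^4=o(n)$ almost surely, for every $d$. By approximation, the matrix inside the norm is diffuse for every nearly sparse $X$.

Take $X=I\oplus S$ and expand $B_l=D_lM_{l-1}+E_l$ in the trace. The cross terms vanish for $l=1$, and are $o(n)$ for $l\ge2$ by (i) and property 1. By induction, the other two terms sum to $nc_l+o(n)$. The case $l=k=0$ is trivial, and $k>l$ follows by transposition.

(iii) We use induction, starting from $\mu_0=0$ and $v_0=1$. By property 3 at layer $l-1$, the averages over $j$ of
$$\big(\mathbb E\phi_l(z_{l-1,j})\big)^2,\qquad \operatorname{Var}\phi_l(z_{l-1,j}),\qquad \big(\mathbb E\phi_l'(z_{l-1,j})\big)^2$$
tend to $\tilde\rho_l-\sigma_l^2$, $v_l$ and $\lambda_l$. The coordinates of $\mu_l=W_l\mathbb E\phi_l(z_{l-1})+b_l$ are therefore conditionally i.i.d. Gaussians whose variance tends to $\tilde\rho_l$.

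Finally, $\operatorname{Var}z_{l,j}$ is the quadratic form of the bounded matrix $\operatorname{Cov}\phi_l(z_{l-1})$ evaluated at the $j$-th row of $W_l$. Its conditional mean tends to $v_l$, and its conditional variance is $O(1/n)$. These convergences hold in probability, hence almost surely along a subsequence. $\square$
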